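\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{LEM}{Lemma}
\newtheorem{THE}{Theorem}
\newtheorem{PRO}{Proposition}
\newtheorem{COR}{Corollary}
\newtheorem{DEF}{Definition}
\newtheorem{example}{Example}

\newcommand{\CCC}{\mathcal{C}}
\newcommand{\SSS}{\mathcal{S}}
\newcommand{\at}{\mathrm{at}}
\newcommand{\BC}{\textnormal{\textbf{no-BC}}}
\newcommand{\BEC}{\textnormal{\textbf{no-BEC}}}
\newcommand{\FPT}{\mathrm{FPT}}
\newcommand{\W}[1]{\mathrm{W}[#1]}
\let\epsilon=\varepsilon

\begin{document}
\title{Undirected Bad Cycles in Answer-Set Programs:\\
How Well Can Strong Backdoors Be Approximated?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study strong backdoors of answer-set programs into two target classes: the normal programs whose undirected dependency graph has no bad cycle, and those where it has no bad even cycle. A backdoor of size $k$ can be found by exhaustive search. The known evidence against a fixed-parameter algorithm depends on tautological rules, which can be removed without changing the answer-sets. For programs without such rules we establish a sharp threshold. For every $\epsilon>0$, a fixed-parameter algorithm finds a backdoor of size at most $(1+\epsilon)2^k$ whenever one of size $k$ exists. Unless $\FPT=\W1$, no fixed-parameter algorithm guarantees size $(1-\epsilon)2^k$ for all large $k$.
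\end{abstract}

\section{Introduction}
A strong backdoor of a logic program is a set of atoms such that every truth assignment to these atoms simplifies the program to a member of a fixed tractable class. The notion goes back to work on satisfiability by Williams, Gomes, and Selman~\cite{WGS03}, and Fichte and Szeider~\cite{FS15} carried it over to answer-set programming (ASP). Among the target classes they consider is the class $\BC$ of normal programs whose undirected dependency graph has no \emph{bad} cycle, that is, no cycle through a negative edge. Fichte~\cite{Fichte12} introduced the larger class $\BEC$, which excludes only the bad cycles with an even number of negative edges.

A backdoor has to be found before it can be used. Fichte shows that a strong $\BEC$-backdoor of size $k$ can be found in time $n^{k+O(1)}$, and he closes his paper by asking whether strong backdoor detection for $\BC$ and $\BEC$ is fixed-parameter tractable. For arbitrary programs, reductions from \textsc{Hitting Set} give strong evidence that it is not~\cite{Fichte12,FS15}. For the undirected classes, however, these reductions place the same atoms in the positive and in the negative body of a rule. Such a rule is tautological, and deleting it does not affect the answer-sets. The reductions therefore say nothing about the programs that remain after this simple preprocessing.

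In satisfiability the distinction is decisive. Gaspers and Szeider~\cite{GS12,GS13} gave fixed-parameter algorithms that find a strong backdoor of size at most $2^k$ into acyclic formulas, or into formulas of bounded treewidth, whenever one of size $k$ exists. Bilyk, Munduzbaev, Sharma, and Siam~\cite{BMSS26} recently removed the exponential loss for acyclic formulas: exact detection is $\W2$-hard if tautological clauses are allowed, but they show that it is fixed-parameter tractable otherwise. They also show that exact detection remains $\W1$-hard for treewidth two. One might thus hope for an exact algorithm, or at least a good approximation, for the undirected target classes of ASP.

\subsection*{Contribution}
We determine the best guarantee that a fixed-parameter algorithm can give, up to a factor $1\pm\epsilon$ and assuming $\FPT\neq\W1$. The following results hold for both $\BC$ and $\BEC$ and for programs without tautological rules.
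\begin{enumerate}
\item Unless $\FPT=\W1$, there is no $\epsilon>0$ for which a fixed-parameter algorithm finds, for all large $k$, a strong backdoor of size at most $(1-\epsilon)2^k$ whenever one of size $k$ exists (Theorem~\ref{the:lower}). Exact detection is $\W2$-hard (Theorem~\ref{the:w2}). Both statements hold already for normal programs.
\item For every $\epsilon>0$, a fixed-parameter algorithm finds a strong backdoor of size at most $(1+\epsilon)2^k$ whenever one of size $k$ exists (Theorem~\ref{the:upper}). This holds also for disjunctive programs.
\end{enumerate}
Result~(1) answers Fichte's question for programs without tautological rules. Result~(2) shows that neither the base $2$ nor the leading constant $1$ in this lower bound can be increased. We are not aware of an earlier backdoor problem for which an exponential loss has been shown to be both necessary and sufficient. Throughout, a dependency that occurs with both signs counts as two edges; Section~\ref{sec:classes} explains why.

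The lower bound starts from the inapproximability of \textsc{Dominating Set}, due to Karthik, Laekhanukit, and Manurangsi~\cite{KLM19}. The algorithm uses the recursion of Gaspers and Szeider~\cite{GS12}. Its main new ingredient is Lemma~\ref{lem:core}, which finds either $2^k+O(k^2)$ atoms that meet all forbidden cycles or a bounded set of atoms to branch on.

\section{Formal Background}
A \emph{program} $P$ is a finite set of \emph{rules}. A rule $r$ is given by three sets of atoms: its \emph{head} $H(r)$, its \emph{positive body} $B^+(r)$, and its \emph{negative body} $B^-(r)$. For instance, $a\vee b\leftarrow c,\neg d$ has head $\{a,b\}$, positive body $\{c\}$, and negative body $\{d\}$. We write $\at(P)$ for the set of atoms of $P$ and $\|P\|$ for its size. A rule is \emph{normal} if $|H(r)|=1$, and then we identify the head with its only atom. A program is normal if all its rules are.

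A rule is \emph{tautological} if $B^+(r)\cap(H(r)\cup B^-(r))\neq\emptyset$~\cite{FS15}. A program without such rules is \emph{tautology-free}. Our arguments concern only the syntax of programs, and we refer to~\cite{GL91} for the definition of answer-sets.

\subsection{Strong Backdoors}
\begin{DEF}[\cite{Fichte12,FS15}]
Let $X$ be a set of atoms and $\tau:X\to\{0,1\}$. A rule $r$ \emph{survives} $\tau$ if
\[
H(r)\not\subseteq X,\qquad (H(r)\cup B^-(r))\cap\tau^{-1}(1)=\emptyset,\qquad B^+(r)\cap\tau^{-1}(0)=\emptyset .
\]
The \emph{reduct} $P_\tau$ consists of the rules of $P$ that survive $\tau$, with all atoms of $X$ erased. The set $X$ is a \emph{strong $\CCC$-backdoor} of $P$ if $P_\tau\in\CCC$ for all $\tau:X\to\{0,1\}$.
\end{DEF}

Rules with an empty head never survive, so we assume that programs contain none. If $\sigma$ and $\tau$ have disjoint domains, then $(P_\sigma)_\tau=P_{\sigma\cup\tau}$. Reducts of normal programs are normal, and reducts of tautology-free programs are tautology-free.

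\subsection{Target Classes}\label{sec:classes}
The \emph{undirected dependency graph} $G_P$ of a normal program $P$ is a multigraph with vertex set $\at(P)$. A rule $r$ with head $h$ \emph{generates} a positive edge $\{h,b\}$ for each $b\in B^+(r)$, and a negative edge $(h,b)$ between $h$ and $b$ for each $b\in B^-(r)$. An edge that is generated by several rules is present only once. All edges are undirected, but $(h,b)$ and $(b,h)$ are different negative edges if $h\neq b$. Loops and pairs of parallel edges count as cycles.

A cycle is \emph{bad} if it has a negative edge, and \emph{even} if its number of negative edges is even. The class $\BC$ consists of the normal programs $P$ such that $G_P$ has no bad cycle, and $\BEC$ of those such that $G_P$ has no bad even cycle. Thus $\BC\subseteq\BEC$.

In~\cite{Fichte12} the negative edges are subdivided, which is immaterial. The wording there also records only a negative edge if $h$ depends on $b$ both positively and negatively. We keep both edges, since otherwise parities lose their meaning. For example, the program
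\[
\{a\leftarrow\neg b;\ \ b\leftarrow\neg c;\ \ c\leftarrow a;\ \ c\leftarrow d,\neg a\}
\]
would belong to $\BEC$ although it has the two answer-sets $\{a,c\}$ and $\{b\}$. The two readings agree on programs without such double dependencies, and these include all programs in our lower bounds.

From now on $\CCC\in\{\BC,\BEC\}$. A cycle is \emph{forbidden} if $\CCC$ excludes it, so bad even cycles are forbidden in both cases. A \emph{transversal} of a graph is a set of vertices that meets all its forbidden cycles. Transversals play the role of the deletion backdoors of~\cite{Fichte12,FS15}.

\begin{LEM}\label{lem:basic}
Let $P$ be a program.
\begin{enumerate}
\item[(a)] If $P$ is normal, then every transversal of $G_P$ is a strong $\CCC$-backdoor of~$P$.
\item[(b)] Every superset of a strong $\CCC$-backdoor of $P$ is a strong $\CCC$-backdoor of~$P$.
\item[(c)] A set $X$ with $x\in X$ is a strong $\CCC$-backdoor of $P$ if and only if $X\setminus\{x\}$ is a strong $\CCC$-backdoor of both $P_{x=0}$ and $P_{x=1}$.
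\item[(d)] If $P$ is tautology-free and $X$ is a strong $\CCC$-backdoor of $P$, then $|H(r)\setminus X|\le1$ for all $r\in P$.
\end{enumerate}
\end{LEM}
\begin{proof}
If $P$ is normal and $\tau$ has domain $X$, then $G_{P_\tau}$ is a subgraph of $G_P-X$. This proves~(a) and shows that $\CCC$ is closed under reducts. Together with $(P_\sigma)_\tau=P_{\sigma\cup\tau}$ we obtain (b) and~(c). For~(d), suppose that $|H(r)\setminus X|\geq2$. Assign $1$ to the atoms of $X\cap B^+(r)$ and $0$ to the other atoms of $X$. Since $r$ is not tautological, it survives, and the reduct is not normal.
\end{proof}

\subsection{Approximate Backdoor Detection}
An \emph{fpt-algorithm} runs in time $f(k)\,n^{O(1)}$, where $n$ is the input size, $k$ is the parameter, and $f$ is computable. For the classes $\FPT\subseteq\W1\subseteq\W2$ see~\cite{DF99}.

\begin{DEF}
Let $g:\mathbb{N}\to\mathbb{N}$ be computable with $g(k)\geq k$ for all $k$. A \emph{$g$-approximation for $\CCC$} is an fpt-algorithm that receives a tautology-free program $P$ and a parameter $k$. It either returns a strong $\CCC$-backdoor of $P$ of size at most $g(k)$, or reports correctly that there is none of size at most $k$.
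\end{DEF}

We rely on two known results. A \emph{hitting set} of a family $\SSS$ of nonempty sets is a set that meets every member of $\SSS$. The first result is stated in~\cite{KLM19} for dominating sets, which are the hitting sets of the family of closed neighborhoods of a graph.

\begin{PRO}[\cite{KLM19}]\label{pro:klm}
Let $F$ be a computable function. Unless $\FPT=\W1$, there is no fpt-algorithm that, given a family $\SSS$ and a parameter $q$, finds a hitting set of size at most $F(q)$ whenever one of size at most $q$ exists.
\end{PRO}

\begin{PRO}[\cite{CPPW13,KK15}]\label{pro:subset}
There is an fpt-algorithm that, given an undirected graph, a set $Y$ of its vertices, and a parameter $p$, finds at most $p$ vertices that meet all cycles containing a vertex of $Y$, or reports that no such set exists. The same holds for the cycles of even length containing a vertex of $Y$.
\end{PRO}

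As in~\cite{FS15}, Proposition~\ref{pro:subset} allows us to compute transversals. Let $G$ be a subgraph of $G_P$, where $P$ is normal and tautology-free. Replace each positive edge by a path of length two and each negative edge by a path of length three, and let $Y$ consist of the inner vertices of the latter paths. A cycle is bad if and only if its image meets $Y$, and it is even if and only if its image has even length. A new vertex in a solution can be exchanged for an end of the edge that it subdivides. Hence an fpt-algorithm with parameter $p$ finds a transversal of $G$ of size at most $p$ if there is one. The case $p=0$ decides membership in $\CCC$ in polynomial time.

\section{Lower Bounds for Backdoor Detection}
The $k$ atoms of a backdoor can select one of $2^k$ rules, a feature that also links strong backdoors to simultaneous deletion problems in~\cite{BMSS26}. In our construction the same atoms also encode a hitting set, with enough repetition that almost every assignment can make use of it. A backdoor that does not encode a hitting set has to pay for each selectable rule separately.

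Let $\SSS$ be a nonempty family of nonempty subsets of a set $V$, let $k\geq q\geq2$, and let $I=(I_1,\dots,I_q)$ be a partition of $\{1,\dots,k\}$ into nonempty parts. A vector $\sigma\in\{0,1\}^k$ is \emph{admissible} if every part $I_c$ contains an index $i$ with $\sigma_i=0$. The number of admissible vectors is
\[
\Gamma(I)=\prod_{c=1}^q\bigl(2^{|I_c|}-1\bigr).
\]
The program $P(\SSS,I)$ has atoms $x_{i,v}$ for $1\leq i\leq k$ and $v\in V$, an atom $a_\sigma$ for each admissible $\sigma$, and an atom $b_S$ for each $S\in\SSS$. For each admissible $\sigma$ it has a rule $r_\sigma$ with head $a_\sigma$ and
\[
B^+(r_\sigma)=\{x_{i,v}:\sigma_i=1,\ v\in V\},\qquad
B^-(r_\sigma)=\{x_{i,v}:\sigma_i=0,\ v\in V\}.
\]
For each $S\in\SSS$ it has a rule $r_S$ with head $b_S$ and
\[
B^+(r_S)=\{x_{i,v}:1\leq i\leq k,\ v\in S\},\qquad B^-(r_S)=\emptyset .
\]
The program is normal and tautology-free, and it has $O(k|V|(2^k+|\SSS|))$ occurrences of atoms.

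\begin{example}
Let $V=\{u,v\}$, $\SSS=\{\{u\},\{v\}\}$, $I_1=\{1\}$, and $I_2=\{2,3\}$. We write $u_i,v_i$ for $x_{i,u},x_{i,v}$. The rules are
\begin{align*}
a_{000}&\leftarrow\neg u_1,\neg v_1,\neg u_2,\neg v_2,\neg u_3,\neg v_3; & b_{\{u\}}&\leftarrow u_1,u_2,u_3;\\
a_{001}&\leftarrow\neg u_1,\neg v_1,\neg u_2,\neg v_2,u_3,v_3; & b_{\{v\}}&\leftarrow v_1,v_2,v_3;\\
a_{010}&\leftarrow\neg u_1,\neg v_1,u_2,v_2,\neg u_3,\neg v_3.
\end{align*}
If we assign the admissible vector $001$ to $(u_1,v_2,v_3)$, only the rule $a_{001}\leftarrow\neg v_1,\neg u_2,u_3$ remains. If we assign $011$, only the rule $b_{\{v\}}\leftarrow v_1$ remains.
\end{example}

\begin{LEM}\label{lem:gap}
Let $P=P(\SSS,I)$.
\begin{enumerate}
\item[(a)] If $\SSS$ has a hitting set of size at most $q$, then $P$ has a strong $\BC$-backdoor of size $k$.
\item[(b)] From a strong $\BEC$-backdoor $X$ of $P$ with $|X|<\Gamma(I)$ one can compute in polynomial time a hitting set of $\SSS$ of size at most $|X|$.
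\end{enumerate}
\end{LEM}
\begin{proof}
(a) Let $v_1,\dots,v_q\in V$ form a hitting set, with repetitions if necessary. Put $X=\{x_{i,v_c}:1\leq c\leq q,\ i\in I_c\}$. This set has one atom for each index $i$, so an assignment $\tau$ to $X$ is a vector in $\{0,1\}^k$. The rule $r_\sigma$ survives $\tau$ if and only if $\sigma=\tau$.

If $\tau$ is not admissible, then no rule $r_\sigma$ survives, and $G_{P_\tau}$ has no negative edge. Suppose that $\tau$ is admissible, and let $S\in\SSS$. Then $S$ contains some $v_c$, and some $i\in I_c$ satisfies $\tau(x_{i,v_c})=0$. Hence $r_S$ does not survive. Thus $P_\tau$ consists of a single rule, and its graph is a star. In both cases $P_\tau\in\BC$.

(b) Let $D$ contain $v$ for each $x_{i,v}\in X$, and an arbitrary element of $S$ for each $b_S\in X$. Then $|D|\leq|X|$. Suppose that $D$ misses some $S\in\SSS$. Then no atom of $r_S$ belongs to $X$. Since $|X|<\Gamma(I)$, there is an admissible $\sigma$ with $a_\sigma\notin X$. Choose an assignment $\tau$ to $X$ with $\tau(x_{i,v})=\sigma_i$ for all $x_{i,v}\in X$. Both $r_\sigma$ and $r_S$ survive $\tau$.

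As $q\geq2$, there are indices $i\neq j$ with $\sigma_i=\sigma_j=0$. For any $v\in S$, the sequence $(a_\sigma,x_{i,v},b_S,x_{j,v},a_\sigma)$ is a cycle of $G_{P_\tau}$ with exactly two negative edges. This contradicts $P_\tau\in\BEC$.
\end{proof}

Since $\BC\subseteq\BEC$, both parts of the lemma apply to both target classes.

\begin{THE}\label{the:lower}
Let $\CCC\in\{\BC,\BEC\}$ and $\epsilon>0$. Let $g$ be computable with $g(k)\geq k$ for all $k$ and $g(k)\leq(1-\epsilon)2^k$ for infinitely many $k$. Unless $\FPT=\W1$, there is no $g$-approximation for $\CCC$, even on normal tautology-free programs.
\end{THE}
\begin{proof}
We may assume that $\epsilon$ is rational. Suppose that there is a $g$-approximation, and let $\SSS$ and $q\geq2$ be given. Let $m$ be the least integer with $q2^{-m}<\epsilon$, and let $k=k(q)$ be the least integer with $k\geq qm$ and $g(k)\leq(1-\epsilon)2^k$. This is a computable function of $q$. Choose a partition $I$ of $\{1,\dots,k\}$ into $q$ parts of size at least $m$. Then
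\[
\Gamma(I)=2^k\prod_{c=1}^q\bigl(1-2^{-|I_c|}\bigr)\geq2^k\bigl(1-q2^{-m}\bigr)>(1-\epsilon)2^k\geq g(k).
\]
Run the $g$-approximation on $P(\SSS,I)$ and $k$. If $\SSS$ has a hitting set of size at most $q$, then by Lemma~\ref{lem:gap}(a) it returns a backdoor of size at most $g(k)$. Lemma~\ref{lem:gap}(b) turns this backdoor into a hitting set of size at most $g(k(q))$. The whole procedure is an fpt-algorithm with parameter $q$, so Proposition~\ref{pro:klm} gives $\FPT=\W1$.
\end{proof}

For exact detection we do not need Proposition~\ref{pro:klm}.

\begin{THE}\label{the:w2}
Let $\CCC\in\{\BC,\BEC\}$. Deciding whether a normal tautology-free program has a strong $\CCC$-backdoor of size at most $k$ is $\W2$-hard with parameter~$k$.
\end{THE}
\begin{proof}
Deciding whether a family $\SSS_0$ has a hitting set of size at most $q_0\geq1$ is $\W2$-hard with parameter $q_0$~\cite{DF99}. Let $m\geq2$ be the least integer with $2^m>m(q_0+1)$, and let $\SSS$ consist of $m$ copies of $\SSS_0$ on disjoint ground sets. Put $q=mq_0$ and $k=q+m-1$. Let $I$ have one part of size $m$ and $q-1$ parts of size one. Then $\Gamma(I)=2^m-1\geq m(q_0+1)>k$.

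If $\SSS_0$ has a hitting set of size at most $q_0$, then $P(\SSS,I)$ has a backdoor of size $k$ by Lemma~\ref{lem:gap}(a). Conversely, by Lemma~\ref{lem:gap}(b), a backdoor of size at most $k$ yields a hitting set of $\SSS$ of size less than $m(q_0+1)$. It hits one of the copies with at most $q_0$ elements.
\end{proof}

\section{A Matching Algorithm}
In Sections~\ref{sec:obs}--\ref{sec:few} we fix a normal tautology-free program $P$ and an integer $k\geq1$. A \emph{solution} is a strong $\CCC$-backdoor of $P$ of size at most $k$. We put
\[
t=12k+3,\qquad \ell=2t+4,\qquad p(k)=k\ell=24k^2+10k .
\]
A rule $r$ \emph{negates} a set $X$ if $B^-(r)\cap X\neq\emptyset$. For a solution $X$, let $G^X$ be the dependency graph of the reduct of $P$ under the assignment that sets all atoms of $X$ to $1$, taken with vertex set $\at(P)\setminus X$. We use two properties of $G^X$. It has no forbidden cycle. Moreover, it contains every edge of $G_P-X$ that is generated by a rule that does not negate $X$.

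The plan is as follows. If $G_P$ has no small transversal, we find a short list that contains, for every solution $X$, an atom of $X$ or a rule that negates $X$. Repeating this step, we collect rules that negate $X$. Once there are $2^k$ of them, two of these rules reveal an atom of $X$.

\subsection{Forcing Bad Even Cycles}\label{sec:obs}
\begin{LEM}\label{lem:trace}
Let $X$ be a solution.
\begin{enumerate}
\item[(a)] If $r,r'\in P$ have distinct heads $h,h'\notin X$ and $B^-(r)\cap X=B^-(r')\cap X$, then $B^-(r)\cap B^-(r')$ has at most one atom outside $X\cup\{h,h'\}$.
\item[(b)] For distinct atoms $z,z'\notin X$, the rules $r\in P$ with $z,z'\in B^-(r)$ have at most $2^k+k+2$ different heads.
\end{enumerate}
\end{LEM}
\begin{proof}
(a) Assign $0$ to the atoms of $B^-(r)\cap X$ and $1$ to the other atoms of $X$. Both rules survive, as they are not tautological. Two atoms $z,z'\in B^-(r)\cap B^-(r')$ outside $X\cup\{h,h'\}$ would give the cycle $(h,z,h',z',h)$ with four negative edges in the reduct.

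(b) Choose one such rule for each head outside $X\cup\{z,z'\}$. By~(a), the sets $B^-(r)\cap X$ of the chosen rules are distinct. Hence at most $2^k$ rules are chosen.
\end{proof}

Throughout, a path may consist of a single vertex, and disjoint means vertex-disjoint.

\begin{LEM}\label{lem:sparse}
Let $T_1,\dots,T_s$ be disjoint paths in a graph without bad even cycles. At most $2s$ negative edges join two different paths.
\end{LEM}
\begin{proof}
Call these edges \emph{crossing}. Add crossing edges to $T_1\cup\dots\cup T_s$ as long as no cycle arises. The resulting forest $T$ has at most $s$ crossing edges. Each other crossing edge $e$ closes a cycle $C_e$ in $T+e$. Since $e$ joins different paths, $C_e$ contains a crossing edge of $T$.

If there are more than $2s$ crossing edges, then two cycles $C_e$ and $C_{e'}$ share a crossing edge of $T$. Their intersection is the intersection of two paths in a forest, so it is a path with at least one edge. Hence their symmetric difference is a third cycle, which contains $e$. All three cycles are bad, and each of their edges lies on exactly two of them. Their numbers of negative edges thus have an even sum, and one of the three is even, a contradiction.
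\end{proof}

\subsection{Finding an Atom or a Rule}
For an atom $y$, let $N(y)$ be the set of all heads $h\neq y$ of rules $r\in P$ with $y\in B^-(r)$. A \emph{link} consists of two distinct atoms $y,y'$ and $t$ disjoint paths from $N(y)$ to $N(y')$ in $G_P-\{y,y'\}$.

\begin{LEM}\label{lem:link}
An fpt-algorithm with parameter $k$ computes one of the following:
\begin{enumerate}
\item[(i)] a transversal of $G_P$ of size at most $p(k)$;
\item[(ii)] a set of at most $2^{p(k)+1}$ atoms that meets every solution;
\item[(iii)] a link.
\end{enumerate}
\end{LEM}
\begin{proof}
As in iterative compression~\cite{RSV04}, we insert the vertices of $G_P$ one at a time. After each step we use Proposition~\ref{pro:subset} to look for a transversal of size at most $p(k)$ of the current induced subgraph. If we always succeed, we obtain~(i). Otherwise, let $G'$ be the first subgraph without such a transversal. The previous transversal and the last vertex form a transversal $W$ of $G'$ with $|W|\leq p(k)+1$.

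Call an atom $y$ \emph{heavy} if $G_P$ has $\ell$ disjoint paths from $N(y)$ to $W$. The heavy atoms, and such paths for each of them, can be computed in polynomial time.

We claim that every solution $X$ contains a heavy atom. If not, Menger's theorem gives for each $x\in X$ a set $T_x$ of at most $\ell-1$ vertices that meets all paths from $N(x)$ to $W$. The set $X\cup\bigcup_{x\in X}T_x$ has at most $k\ell=p(k)$ elements, so it misses a forbidden cycle $C$ of $G'$. Since $C$ is not a cycle of $G^X$, one of its edges is generated by a rule with some $x\in X$ in its negative body. The head of this rule lies on $C$ and belongs to $N(x)$. As $C$ also meets $W$, it contains a path from $N(x)$ to $W$ that avoids $T_x$. This contradiction proves the claim.

If there are at most $2^{p(k)+1}$ heavy atoms, we obtain~(ii). Otherwise, there are heavy atoms $y\neq y'$ whose paths end in the same $\ell$ vertices of $W$. For each of these vertices, the union of the two paths ending there is a connected graph that meets $N(y)$ and $N(y')$. No vertex lies in more than two of these $\ell$ graphs. Hence at least $\ell/2=t+2$ vertices are needed to meet all paths from $N(y)$ to $N(y')$. By Menger's theorem we can find $t+2$ disjoint such paths. At least $t$ of them avoid $y$ and $y'$, which gives~(iii).
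\end{proof}

The paths of a link may be long, so we cannot branch on all the rules that generate them. The next lemma replaces them by a bounded list.

\begin{LEM}\label{lem:list}
Given a link, an fpt-algorithm with parameter $k$ computes a set $A$ of atoms and a set $R\subseteq P$, both of size $O(k^22^k)$, such that every solution meets $A$ or is negated by a rule in $R$.
\end{LEM}
\begin{proof}
Let the link consist of $y,y'$ and the paths $Q_1,\dots,Q_t$, and let $Q$ be the set of all vertices on these paths. If $Q_j$ runs from $h\in N(y)$ to $h'\in N(y')$, we extend it by the negative edges $(h,y)$ and $(h',y')$ to a path from $y$ to $y'$. For every edge of the extended paths we choose one rule that generates it. The head of this rule is an end of the edge and lies in $Q$. For $h\in Q$, let $R(h)$ be the set of chosen rules with head $h$, so $|R(h)|\leq2$. For $h\in Q$ and atoms $z$ we define
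\begin{gather*}
B(h)=\bigcup_{r\in R(h)}B^-(r)\setminus\{h\},\qquad d(z)=|\{h\in Q:z\in B(h)\}|,\\
Z=\{z:d(z)\geq12\},\qquad n(h)=|B(h)\cap Z|,\qquad \mu=\sum_{h\in Q}n(h).
\end{gather*}
Double counting gives $\mu=\sum_{z\in Z}d(z)\geq12|Z|$.

The set $A$ will contain $y$ and $y'$. It therefore suffices to consider a solution $X$ with $y,y'\notin X$. Call $h\in Q$ \emph{touched} if $h\in X$ or $B(h)\cap X\neq\emptyset$. If $h$ is not touched, then no rule in $R(h)$ negates $X$.

\smallskip\noindent
\emph{Step 1: $X$ meets $Z$.}
If $Q_j$ has no touched vertex, then its extension lies in $G^X$. Among three such extensions, two would have numbers of negative edges of equal parity, and they would form a bad even cycle. Thus at least $t-2$ of the paths $Q_j$ have a touched vertex. At most $k$ of them meet $X$, so at least $t-2-k=11k+1$ vertices $h$ satisfy $B(h)\cap X\neq\emptyset$. Hence $d(x)\geq12$ for some $x\in X$.

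If $|Z|\leq t+12k$, we return $A=Z\cup\{y,y'\}$ and $R=\emptyset$. From now on we assume $|Z|>t+12k$; in particular $\mu>0$.

\smallskip\noindent
\emph{Step 2: the touched vertices contribute at least $\mu/6$ to $\mu$.}
Let $\mu_X$ be the sum of $n(h)$ over all touched $h$. If $h$ is touched and $n(h)=0$, then $h\in X$, or $B(h)$ contains an atom of $X\setminus Z$. There are at most $k+11k$ such vertices. So at most $\mu_X+12k$ vertices are touched.

Delete the touched vertices and the vertices of $Z$ from $Q_1,\dots,Q_t$. At most $t+\mu_X+12k+|Z|$ subpaths remain, and they lie in $G^X$. Add each atom of $Z\setminus X$ as a path with one vertex. We obtain $s$ disjoint paths in $G^X$, where
\[
s\leq t+12k+\mu_X+2|Z|\leq\mu_X+3|Z| .
\]
Every untouched $h\in Q$ lies on one of these paths. For each $z\in B(h)\cap Z$ we have $z\notin X$ and $z\neq h$, so the negative edge $(h,z)$ belongs to $G^X$ and joins two different paths. These are $\mu-\mu_X$ distinct edges. Lemma~\ref{lem:sparse} yields
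\[
\mu-\mu_X\leq2s\leq2\mu_X+6|Z|\leq2\mu_X+\mu/2,
\]
that is, $\mu_X\geq\mu/6$.

\smallskip\noindent
\emph{Step 3: the output.}
Put $u=36k$ and $L=u^2(2^k+k+2)$. Call $h\in Q$ \emph{big} if $n(h)\geq\mu/L$. There are at most $L$ big vertices. Give a rule in $R(h)$ the weight $0$ if $h$ is big, and the weight $n(h)$ otherwise. The total weight is at most $2\mu$. For an atom $z$, let $w(z)$ be the total weight of the chosen rules $r$ with $z\in B^-(r)$.

Let $A$ consist of $y$, $y'$, the big vertices, and $37k$ atoms with the largest values of $w$ (all atoms, if there are fewer). Let $R$ be the union of the sets $R(h)$ over all big $h$. These sets do not depend on $X$, and they have the required size.

If a big vertex is touched, then $X$ meets $A$ or is negated by a rule in $R$. Suppose that no big vertex is touched. Then the vertices in $X\cap Q$ contribute at most $k\mu/L\leq\mu/12$ to $\mu_X$. Every other touched vertex $h$ is the head of a chosen rule of weight $n(h)$ that negates $X$. By Step~2 these rules have total weight at least $\mu/12$. Hence $w(x)\geq\mu/(12k)$ for some $x\in X$.

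It remains to show that fewer than $u$ atoms $z\notin X$ satisfy $w(z)\geq\mu/(12k)$. Then fewer than $37k$ atoms satisfy this inequality in total, and so $x\in A$. Suppose that there are $u$ such atoms outside $X$. By Lemma~\ref{lem:trace}(b), the chosen rules that have two given ones of them in their negative body have total weight at most $2(2^k+k+2)\mu/L=2\mu/u^2$. By inclusion--exclusion, the total weight of all chosen rules is at least
\[
u\cdot\frac{\mu}{12k}-\binom{u}{2}\cdot\frac{2\mu}{u^2}>3\mu-\mu=2\mu,
\]
a contradiction.
\end{proof}

\subsection{From Rules to Atoms}\label{sec:few}
We now branch on rules until they expose a small set of atoms. Bilyk et al.~\cite{BMSS26} use a related branching on clauses to eliminate cycles of length four. Here the exact count in Lemma~\ref{lem:trace}(a) gives the leading term $2^k$.

\begin{LEM}\label{lem:core}
There are a computable function $f$ and an fpt-algorithm that, given a normal tautology-free program $P$ and a parameter $k\geq1$, computes either a transversal of $G_P$ of size at most $2^k-1+p(k)$ or a set of at most $f(k)$ atoms that meets every solution.
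\end{LEM}
\begin{proof}
We explore a search tree and collect atoms in a set $F$, which is initially empty. A node at depth $j$ is a sequence $(r_1,\dots,r_j)$ of rules of $P$ with distinct heads, and the root is the empty sequence. For such a node, let $D$ be the set of these heads, and let $P'$ consist of the rules of $P$ whose head is not in $D$. Every solution of $P$ is a solution of $P'$, and every edge of $G_P-D$ is an edge of $G_{P'}$.

If $j<2^k$, we apply Lemma~\ref{lem:link} to $P'$. If it returns a transversal $T$, then $T\cup D$ is a transversal of $G_P$ of size at most $p(k)+2^k-1$, and we stop. Otherwise we obtain sets $A$ and $R\subseteq P'$ such that every solution meets $A$ or is negated by a rule in $R$. In case~(ii) we take the returned set as $A$ and put $R=\emptyset$, and in case~(iii) we use Lemma~\ref{lem:list}. We add $A$ and the heads of the rules in $R$ to $F$, and we create a child $(r_1,\dots,r_j,r)$ for each $r\in R$.

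If $j=2^k$, the node is a leaf. We add to $F$ the atoms of every intersection $B^-(r_a)\cap B^-(r_b)$, $a\neq b$, that has at most $k+3$ elements.

If we never stop early, we return $F$. The depth of the tree, the number of children of a node, and the number of atoms added at a node are bounded by computable functions of $k$. This gives the bounds on $|F|$ and on the running time.

Suppose that a solution $X$ is disjoint from $F$. Then every node at depth less than $2^k$ has a child whose last rule negates $X$. Hence there is a node $(r_1,\dots,r_{2^k})$ all of whose rules negate $X$. Their heads are in $F$, and so they are not in $X$. The set $X$ has at most $2^k-1$ nonempty subsets, so $B^-(r_a)\cap X=B^-(r_b)\cap X\neq\emptyset$ for some $a\neq b$. By Lemma~\ref{lem:trace}(a), the set $B^-(r_a)\cap B^-(r_b)$ has at most $k+3$ elements. It is therefore contained in $F$, and it meets $X$, a contradiction.
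\end{proof}

\subsection{Backdoor Detection}
We finish with the recursion of Gaspers and Szeider~\cite{GS12}. From here on the input program may be disjunctive.

\begin{THE}\label{the:upper}
Let $\CCC\in\{\BC,\BEC\}$ and $\epsilon>0$. There is an fpt-algorithm that, given a tautology-free program $P$ and a parameter $k$, either returns a strong $\CCC$-backdoor of $P$ of size at most $(1+\epsilon)2^k$ or reports correctly that there is none of size at most $k$.
\end{THE}
\begin{proof}
Choose a constant $k_0\geq0$ such that $p(k)\leq\epsilon2^k$ for all $k>k_0$, and put $s(k)=(1+\epsilon)2^k-1$. On input $(P,k)$ we proceed as follows.
\begin{enumerate}
\item If $k\leq k_0$, test all sets of at most $k$ atoms. Return a strong $\CCC$-backdoor if there is one among them, and reject otherwise.
\item If the head of some rule has two distinct atoms, let $F$ consist of these two atoms. Otherwise $P$ is normal, and we apply Lemma~\ref{lem:core}. If it yields a transversal, return it. If not, let $F$ be the set of atoms that it yields.
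\item For each $x\in F$, run the algorithm on $(P_{x=0},k-1)$ and $(P_{x=1},k-1)$. If for some $x$ the two calls return sets $X_0$ and $X_1$, return $\{x\}\cup X_0\cup X_1$. If there is no such $x$, reject.
\end{enumerate}

We show by induction on $k$ that every returned set is a strong $\CCC$-backdoor of size at most $s(k)$. In the first step this holds since $k\leq2^k-1\leq s(k)$. In the second step it follows from Lemma~\ref{lem:basic}(a) and $2^k-1+p(k)\leq s(k)$. In the third step it follows from Lemma~\ref{lem:basic}(b,c) and $1+2s(k-1)=s(k)$.

Next we show, again by induction, that the algorithm does not reject if $P$ has a strong $\CCC$-backdoor $X$ with $|X|\leq k$. This is clear for $k\leq k_0$. If the third step is reached, then $F$ contains some $x\in X$, by Lemma~\ref{lem:basic}(d) or by Lemma~\ref{lem:core}. By Lemma~\ref{lem:basic}(c), both $P_{x=0}$ and $P_{x=1}$ have a backdoor of size at most $k-1$. So both calls for $x$ return a set.

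The recursion has depth at most $k$, and $|F|$ is bounded by a computable function of $k$. The first step takes time $\|P\|^{k_0+O(1)}$, which is polynomial since $k_0$ is a constant. Hence the algorithm is an fpt-algorithm.
\end{proof}

The two bounds combine to the following classification.

\begin{COR}\label{cor:threshold}
Let $\CCC\in\{\BC,\BEC\}$, let $g$ be computable with $g(k)\geq k$ for all $k$, and let $\lambda=\liminf_{k\to\infty}g(k)/2^k$. If $\lambda>1$, then there is a $g$-approximation for $\CCC$. If $\lambda<1$, then there is none unless $\FPT=\W1$.
\end{COR}
\begin{proof}
If $\lambda>1$, then there is an $\epsilon>0$ with $g(k)\geq(1+\epsilon)2^k$ for all but finitely many $k$. We use exhaustive search for the exceptional values and Theorem~\ref{the:upper} for all others. If $\lambda<1$, then Theorem~\ref{the:lower} applies.
\end{proof}

\section{Conclusion}
Exact detection of strong backdoors into $\BC$ and $\BEC$ remains $\W2$-hard when tautological rules are excluded, in contrast to the corresponding problem for acyclic formulas~\cite{BMSS26}. On tautology-free programs, and assuming $\FPT\neq\W1$, the exhaustive search of~\cite{Fichte12} can be replaced by a fixed-parameter algorithm only at the price of backdoors of size about $2^k$, and this price suffices.

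Two questions remain open. First, Corollary~\ref{cor:threshold} does not cover $\lambda=1$, and in particular not $g(k)=2^k$. The degree of the polynomial in Theorem~\ref{the:upper} grows like $\log(1/\epsilon)$ as $\epsilon$ tends to $0$, so our algorithm does not reach this case. Second, the reducts in our lower bound may contain many cycles without negative edges. The construction therefore does not apply to the classes of programs without undirected cycles or without undirected even cycles. It would be interesting to know whether the methods of~\cite{BMSS26} give exact algorithms for these two classes on tautology-free programs.

\end{document}
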